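# The exact price of overpenalization and of V-fold cross-validation in histogram regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost asymptotically, for a fixed distribution, by a resampling penalty with a wrong constant or by $V$-fold cross-validation with fixed $V$. We work with a fixed list of histogram models, under the assumptions of Arlot's oracle inequality: bounded data, noise bounded from below, polynomially decreasing bias, and a rich polynomial family of nearly regular partitions. These procedures are suboptimal for *every* such distribution, and we give the best lower bound in terms of the oracle rate. The known leading constant, equal to $\kappa=V/(V-1)$ for cross-validation, cannot be improved. With regular histograms and uniform design, it is attained along a subsequence by a step function with one jump at almost any location. It can, however, be improved on average over sample sizes. For cumulated losses, the exact constant of cross-validation is $\kappa/(1+\ln\kappa)\approx1+1/(2V^2)$. For the geometric mean on a logarithmic scale, it is Specht's ratio, about $1+1/(8V^2)$.

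## 1 Introduction

The risk of a least-squares estimator is essentially a bias term plus a variance term. Many selection criteria estimate instead the bias plus $\kappa$ times the variance, with $\kappa\ne1$. Arlot [1] gives two examples. Multiplying a calibrated resampling penalty by $\eta>1/2$ leads to $\kappa=2\eta-1$. In $V$-fold cross-validation (VFCV), the training sets are too small, and $\kappa=V/(V-1)$; see also Burman [6]. We ask how the ratio $\rho_n$ between the loss of the selected estimator and the oracle loss depends on $\kappa$.

Upper bounds are well known. When $\kappa=1$, the ratio tends to one in nonparametric problems [10, 11, 12]. In heteroscedastic histogram regression, Theorem 1 of [1] gives the leading constant $\max(\kappa,1/\kappa)$ for resampling penalties. In density estimation, Arlot and Lerasle [4, Theorem 5] obtain the same constant for $V$-fold penalties, hence $V/(V-1)$ for VFCV.

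The lower bounds known to us need a bias of a prescribed form. The effect of a wrong constant in such cases goes back to Shibata [12]. Arlot [2, Theorem 1] proves that VFCV is suboptimal for the regression function $s(x)=x$, with an excess of order $V^{-2}$, whereas the upper bound allows $V^{-1}$. Arlot and Lerasle [4, Sect. 3.3] conjecture that a non-vanishing bias of the criterion rules out optimality in the nonparametric case, and note that this can be proved under assumptions like those of [2].

In this article, we close this gap when the models are taken from a fixed list and the assumptions of [1], recalled in Sect. 3, hold. We first prove a lower bound for every distribution: if the oracle risk is $n^{-a+o(1)}$, then
$$\limsup_n\rho_n\ \ge\ \kappa^a(1-a+a/\kappa)>1\qquad\text{a.s.}$$
We then prove two upper bounds on averages over sample sizes, whose excess is quadratic in $\kappa-1$ (Sect. 4). Next, we show that all these bounds are attained, as is the constant of [1] (Sect. 5). Finally, we discuss the choice of $V$ and prove the conjecture of [4] for fixed lists with a polynomial oracle rate (Sect. 6).

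The concentration arguments of Sect. 3 follow [1, 2, 3] and are included for completeness. The lower bound uses Pólya peaks, a tool from function theory [5, 7]. Cumulated risks were used for another model selection question in [8].

## 2 A general model selection problem

Let $\mathcal M$ be a countable list of models which does not depend on the sample size. Each $m\in\mathcal M$ has a bias $b_m\ge0$ and a variance coefficient $v_m\ge0$. Define the *oracle risk*
$$r(x)=\inf_{m\in\mathcal M}\{b_m+v_m/x\},\qquad x>0,$$
and assume that $xr(x)\to\infty$. The function $r$ is non-increasing, and $xr(x)$ is non-decreasing and concave. Hence $u\mapsto\ln r(e^u)$ is 1-Lipschitz, and
$$\theta(x)=-xr'(x)/r(x)\in[0,1]$$
exists outside a countable set.

With $n$ data, a procedure selects $\hat m_n$ in a finite set $\mathcal M_n\subset\mathcal M$. Let $\ell_n$ be the excess loss of the selected estimator, and $\ell_n^\star$ the smallest excess loss over $\mathcal M_n$.

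**Definition.** The procedure has *variance factor* $\kappa>0$ if, almost surely,
$$\ell_n^\star\sim r(n),\qquad \ell_n\sim b_{\hat m_n}+\frac{v_{\hat m_n}}n,\qquad b_{\hat m_n}+\frac{\kappa v_{\hat m_n}}n\sim r(n/\kappa).\tag{1}$$

We study the ratios
$$\rho_n=\frac{\ell_n}{\ell_n^\star},\qquad \bar\rho_N=\frac{\sum_{n\le N}\ell_n}{\sum_{n\le N}\ell_n^\star}.$$
Sums over $n$ start from an index beyond which all terms are well defined. The choice of this index affects no limit below.

For a function $\varphi$ differentiable at $x/\kappa$, let
$$L\varphi(x)=\varphi(x/\kappa)+(1-1/\kappa)\,(x/\kappa)\,\varphi'(x/\kappa).$$
This is the value at $x$ of the curve $y\mapsto b+v/y$ tangent to $\varphi$ at $x/\kappa$. When $\varphi=r$, we have $b,v\ge0$, and the curve lies above $r$ by concavity.

Set $K_{\max}=\max(\kappa,1/\kappa)$. We have $b+v/x\le\max(1,1/\kappa)(b+\kappa v/x)$ and $r(x/\kappa)\le\max(1,\kappa)r(x)$. Therefore, under (1),
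$$r\le Lr\le K_{\max}\,r,\qquad 1\le\rho_n\le K_{\max}+o(1).\tag{2}$$

The function $Lr$ may jump, so $\ell_n\sim Lr(n)$ need not hold. The next lemma is a substitute.

**Lemma 1.** *On the event (1), the following hold.*

1. *Let $x_k\to\infty$ and $c_k>0$ satisfy $r(yx_k)/c_k\to\varphi(y)\in(0,\infty)$ for all $y>0$. If $n_k/x_k\to t>0$ and $\varphi$ is differentiable at $t/\kappa$, then $\ell_{n_k}/c_k\to L\varphi(t)$ and $\rho_{n_k}\to L\varphi(t)/\varphi(t)$.*
2. *As $N\to\infty$, $\displaystyle\int_N^{2N}|\ell_{\lceil x\rceil}-Lr(x)|\,dx=o(Nr(N))$.*

*Proof.* 1. The Lipschitz property gives $r(n_k)/c_k\to\varphi(t)$ and $r(n_k/\kappa)/c_k\to\varphi(t/\kappa)$. By (1), the pairs
$$\big(b_{\hat m_{n_k}}/c_k,\ v_{\hat m_{n_k}}/(c_kx_k)\big)$$
are bounded. Let $(b,v)$ be a limit point. The definition of $r$ gives $b+v/y\ge\varphi(y)$ for all $y>0$, and (1) gives equality at $y=t/\kappa$. The two curves are thus tangent there, so $b+v/t=L\varphi(t)$. The first two relations in (1) conclude.

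2\. By the Arzelà–Ascoli theorem, any sequence $N_k\to\infty$ has a subsequence along which $\varphi_k(t)=r(tN_k)/r(N_k)$ converges to a positive function $\varphi$. The functions $t\varphi_k(t)$ are concave, so their derivatives converge almost everywhere. Thus $Lr(tN_k)/r(N_k)\to L\varphi(t)$ for almost every $t\in[1,2]$. By part 1, $\ell_{\lceil tN_k\rceil}/r(N_k)$ has the same limit. Both sequences are uniformly bounded by (2), so dominated convergence applies. ∎

## 3 The histogram regression case

Let $(X_i,Y_i)_{i\ge1}$ be i.i.d. with law $P$, regression function $s$ and conditional variance $\sigma^2(x)$. The contrast is $\gamma(t,(x,y))=(t(x)-y)^2$, and the excess loss is $\ell(s,t)=\mathbb E(t(X)-s(X))^2$.

A model $m$ is a partition $(I_\lambda)$ of the feature space into $D_m$ cells, with probabilities $p_\lambda$ and empirical frequencies $\hat p_\lambda$. The estimator $\hat s_m$ equals the average response $\hat\beta_\lambda$ on $I_\lambda$, and $s_m$ is its population version. We set
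$$b_m=\ell(s,s_m),\qquad v_m=\sum_\lambda\mathbb E[\sigma^2(X)\mid X\in I_\lambda],\qquad \mathcal M_n=\{m\in\mathcal M:D_m\le n/(\ln n)^2\}.$$

We use the assumptions of [1], written for a fixed list. All constants are positive.

- **(P1)** At most $c_{\mathcal M}D^{\alpha_{\mathcal M}}$ models have dimension at most $D$.
- **(P2)** For every $y\ge1$, some model has dimension in $[y,c_{\rm rich}y]$.
- **(Ab)** $|Y|\le A$ a.s.
- **(An)** $\sigma(X)\ge\sigma_{\min}$ a.s.
- **(Ap)** $c_sD_m^{-\beta_1}\le b_m\le C_sD_m^{-\beta_2}$ for all $m$.
- **(Ar)** $\min_\lambda p_\lambda\ge c_{\rm reg}/D_m$ for all $m$.

Below, $V\ge2$ is fixed, and $B_1,\dots,B_V$ are deterministic blocks partitioning $\{1,\dots,n\}$, with sizes differing by at most one.

**Algorithm 1 (VFCV).** Minimize $V^{-1}\sum_jP_n^{(j)}\gamma(\hat s_m^{(-j)})$ over $\mathcal M_n$. The superscripts $(j)$ and $(-j)$ refer to the data in $B_j$ and outside $B_j$.

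**Algorithm 2 (resampling penalization [1]).** Fix $\eta>1/2$ and minimize $P_n\gamma(\hat s_m)+\operatorname{pen}(m)$ over $\mathcal M_n$, where
$$\operatorname{pen}(m)=\eta\,C_W\sum_\lambda\mathbb E_W\Big[(\hat p_\lambda+\hat p^W_\lambda)(\hat\beta^W_\lambda-\hat\beta_\lambda)^2\ \Big|\ \hat p_\lambda^W>0\Big].$$
The superscript $W$ means that observation $i$ has weight $W_i$. We allow the following weights.

- Efron: $W$ is multinomial with parameters $(n;1/n,\dots,1/n)$, and $C_W=1$.
- Rademacher: the $W_i$ are i.i.d. uniform on $\{0,2\}$, and $C_W=1$.
- Random hold-out: $W_i=(n/q)\mathbf 1_{i\in I}$ for a uniform subset $I$ of size $q$. Either $q=\lfloor n/2\rfloor$ and $C_W=1$, or $q=n-1$ and $C_W=n-1$.
- $V$-fold: $W_i=\frac V{V-1}\mathbf 1_{i\notin B_J}$ with $J$ uniform, and $C_W=V-1$.

Conventions for empty cells, and the removal in [1] of models having a cell with $O(\ln n)$ data, eventually play no role (step 1 below).

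**Proposition 1.** *Assume (P1), (P2), (Ab), (An), (Ap) and (Ar). Algorithm 1 has variance factor $V/(V-1)$, and Algorithm 2 has variance factor $2\eta-1$. Moreover, for some $c,C>0$ and all $x\ge1$,*
$$c\,x^{-\beta_1/(1+\beta_1)}\le r(x)\le C\,x^{-\beta_2/(1+\beta_2)}.\tag{3}$$

*Proof.* Since $\sigma_{\min}^2D_m\le v_m\le A^2D_m$, (3) follows from (Ap) and (P2). The infima defining $r(n)$ and $r(n/\kappa)$ are attained in dimension $O(n^{1/(1+\beta_2)})$, hence in $\mathcal M_n$ for large $n$.

Let $R_m=b_m+v_m/n$. Uniformly in $m$, we have $D_m=O(nR_m)$ and $\ln n=o(nR_m)$. By the Borel–Cantelli lemma, it suffices to show that with probability $1-O(n^{-2})$, uniformly over $\mathcal M_n$,
$$\ell(s,\hat s_m)=R_m+o(R_m),\qquad \operatorname{crit}(m)=Z_n+b_m+\kappa v_m/n+o(R_m).\tag{4}$$
Here $\operatorname{crit}$ is the minimized criterion and $Z_n$ does not depend on $m$. By (P1), we may fix $m$ and discard events of probability $O(n^{-2-\alpha_{\mathcal M}})$.

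1. By (Ar), $np_\lambda\ge c_{\rm reg}(\ln n)^2$. By Bernstein's inequality, the number of data of each block in each cell is $1+O((\ln n)^{-1/2})$ times its expectation.

2. The function $\gamma(s_m)-\gamma(s)$ is bounded by $8A^2$, with mean $b_m$ and variance at most $16A^2b_m$. Its average over the sample, or over a block, is therefore $b_m+O(\sqrt{b_m\ln n/n}+\ln n/n)=b_m+o(R_m)$.

3. Condition on the cell containing each $X_i$, with counts as in step 1. The variables $\xi_i=Y_i-s_m(X_i)$ are then independent, centered and bounded by $2A$. Their variance in $I_\lambda$ is $\sigma_\lambda^2=\operatorname{Var}(Y\mid X\in I_\lambda)$. By (Ar),
$$u_m:=\frac1n\sum_\lambda\sigma_\lambda^2=\frac{v_m+O(D_mb_m)}n=\frac{v_m}n+o(R_m).$$
Writing $\bar\xi_\lambda$ for cell averages, we have
$$\ell(s,\hat s_m)-b_m=\sum_\lambda p_\lambda\bar\xi_\lambda^2,\qquad P_n\gamma(s_m)-P_n\gamma(\hat s_m)=\sum_\lambda\hat p_\lambda\bar\xi_\lambda^2,$$
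$$P_n^{(j)}\big(\gamma(\hat s_m^{(-j)})-\gamma(s_m)\big)=\sum_\lambda\hat p_\lambda^{(j)}\Big[(\bar\xi_\lambda^{(-j)})^2-2\bar\xi_\lambda^{(-j)}\bar\xi_\lambda^{(j)}\Big].$$
The conditional means of these sums are equivalent to $u_m$, $u_m$ and $\frac V{V-1}u_m$.

4. The conditional mean of $\operatorname{pen}(m)$ is equivalent to $2\eta u_m$. For $V$-fold weights, this holds because $\bar\xi_\lambda^{(-j)}-\bar\xi_\lambda$ has variance $(1+o(1))\sigma_\lambda^2/((V-1)np_\lambda)$. For the other weights, we use the computation of [3, Sect. 3.4.1]:
$$\operatorname{pen}(m)=\frac\eta n\sum_\lambda w_n(n\hat p_\lambda)\,\hat\sigma_\lambda^2 .$$
Here $\hat\sigma^2_\lambda$ is the unbiased sample variance in $I_\lambda$. With $\bar W$ the average of $W_1,\dots,W_k$, the coefficient
$$w_n(k)=C_W\,\mathbb E\big[(W_1-\bar W)^2(\bar W^{-1}+\bar W^{-2})\mid\bar W>0\big]$$
tends to 2 as $k\to\infty$, uniformly in $n\ge k$.

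5. By Hoeffding's inequality, each cell average above, multiplied by $\sqrt{np_\lambda}$, is sub-Gaussian with a bounded constant. So the penalty and the three sums of step 3 are each $n^{-1}$ times a sum of $D_m$ conditionally independent, uniformly sub-exponential variables. By Bernstein's inequality, they differ from their conditional means by $O((\sqrt{D_m\ln n}+\ln n)/n)=o(R_m)$.

Adding these estimates gives (4). ∎

## 4 Main results

From now on $\kappa\ne1$. Define
$$g(a)=\kappa^a(1-a+a/\kappa).$$
The function $\ln g$ is strictly concave and vanishes at 0 and 1, so $g>1$ on $(0,1)$. Its maximum is attained at $a^\star=\frac\kappa{\kappa-1}-\frac1{\ln\kappa}$, where $g$ equals
$$K_{\rm geo}=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\ln\kappa}.$$
This is Specht's ratio [13], the best constant in the reverse arithmetic–geometric mean inequality. We also set
$$K_{\rm cum}=\frac{\kappa}{1+\ln\kappa}\quad(\kappa>1),\qquad K_{\rm cum}=\frac{e^{\kappa-1}}\kappa\quad(\kappa<1).$$

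Let $a_N=-\ln r(N)/\ln N$, and let $\mathcal E$ be the set of its limit points. Under the assumptions of Proposition 1, (3) shows that $\mathcal E$ is a non-empty subset of $(0,1)$. Finally, let $Q(x)=\int_1^xr$.

**Theorem 1 (lower bound).** *For a procedure with variance factor $\kappa$, almost surely,*
$$\sum_{n\le N}\ell_n\sim H(N):=Q(N/\kappa)+(N-N/\kappa)\,r(N/\kappa),\qquad \sum_{n\le N}\ell^\star_n\sim Q(N),\tag{5}$$
*and for every $a\in\mathcal E$,*
$$\liminf_N\bar\rho_N\le g(a)\le\limsup_N\bar\rho_N\le\limsup_n\rho_n.\tag{6}$$
*For each $c<g(a)$, the set $\{n:\rho_n>c\}$ has positive upper density.*

*In particular, Algorithm 1, and Algorithm 2 with $\eta\neq1$, are asymptotically optimal for no distribution satisfying the assumptions of Proposition 1.*

For VFCV, (5) has a simple reading. Up to time $N$, its cumulated loss is that of an oracle which stops learning at time $N(V-1)/V$.

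*Proof.* *Step 1: cumulated losses.* The function $H$ is locally Lipschitz, and $H'=Lr$ almost everywhere. Also $Q(N)\to\infty$ and $\int_N^{2N}r\ge Nr(N)/2$. Summing part 2 of Lemma 1 over the intervals $[2^{-j-1}N,2^{-j}N]$ gives $\sum_{n\le N}\ell_n=H(N)+o(Q(N))$. Since $Q$ is concave, $H\ge Q$. This proves the first relation in (5), and the second follows from (1).

*Step 2: Pólya peaks.* Fix $a\in\mathcal E$, and let $f(u)=\ln Q(e^u)-(1-a)u$ for $u\ge1$. The monotonicity of $r(x)$ and of $xr(x)$ gives
$$(x-1)r(x)\le Q(x)\le xr(x)\ln x.\tag{7}$$
Hence $f$ is $C^1$ with $|f'|\le2$, and 0 is a limit point of $f(u)/u$. Using only these properties, we show that for every $\varepsilon>0$ there are arbitrarily large $u$ with
$$f(u+h)\le f(u)+\varepsilon|h|\qquad\text{whenever }|h|\le|\ln\kappa|.\tag{8}$$

Suppose first that $\limsup f(u)/u=0$. Choose $u_k\to\infty$ with $f(u_k)=o(u_k)$, and let $u_k'$ maximize $f(u)-\varepsilon|u-u_k|$ over $[1,\infty)$. The maximum is at least $f(u_k)$, whereas on bounded sets the function is $-\varepsilon u_k+O(1)$. Thus $u_k'\to\infty$, and $u_k'$ satisfies (8) by the triangle inequality.

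Otherwise, we may assume $\varepsilon<\limsup f(u)/u$. Then $f(u)-\varepsilon u$ has upper limit $+\infty$ and lower limit $-\infty$. So there are arbitrarily remote intervals at whose endpoints it is negative, and on which its maximum exceeds $(2+\varepsilon)|\ln\kappa|$. A maximizer is at distance more than $|\ln\kappa|$ from the endpoints, and satisfies (8).

*Step 3: conclusion.* Let $u$ satisfy (8), and put $x=e^u$. Then $|f'(u)|\le\varepsilon$, which means $|xr(x)/Q(x)-(1-a)|\le\varepsilon$. Moreover $Q(\kappa x)\le Q(x)\kappa^{1-a}e^{\varepsilon|\ln\kappa|}$. Therefore
$$\frac{H(\kappa x)}{Q(\kappa x)}=\frac{Q(x)+(\kappa-1)xr(x)}{Q(\kappa x)}\ge\frac{1+(\kappa-1)(1-a)}{\kappa^{1-a}}-O(\varepsilon)=g(a)-O(\varepsilon).$$
With (5), this proves the middle inequality of (6). The first one follows in the same way by applying step 2 to $-f$. The last one holds because $\bar\rho_N$ is an average of the $\rho_n$ whose weights have a divergent sum.

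Finally, $\rho_n$ is bounded and $r$ varies by a factor at most 2 on each dyadic interval. A set of density zero thus contributes $o(Q(N))$ to $\sum_{n\le N}\ell_n$. If $\{n:\rho_n>c\}$ had density zero, we would get $\limsup\bar\rho_N\le c$, which contradicts (6). ∎

We now turn to upper bounds. The first one is the constant of [1], and the other two improve on it after averaging.

**Theorem 2 (upper bounds).** *For a procedure with variance factor $\kappa$, almost surely,*
$$\limsup_n\rho_n\le K_{\max},\qquad \limsup_N\bar\rho_N\le K_{\rm cum},\tag{9}$$
$$\exp\Big(\frac1{\ln N}\sum_{n\le N}\frac{\ln\rho_n}n\Big)\le g(a_N)+o(1)\le K_{\rm geo}+o(1).\tag{10}$$
*Consequently $\liminf_n\rho_n\le K_{\rm geo}$, and for every $c>1$,*
$$\limsup_N\frac1{\ln N}\sum_{n\le N,\ \rho_n>c}\frac1n\le\frac{\ln K_{\rm geo}}{\ln c}.\tag{11}$$

*Proof.* The first bound is (2). For the second, let $M=N/\kappa$ and use (5).

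Suppose $\kappa>1$. Since $r(y)\ge Mr(M)/y$ for $y\ge M$, we have $Q(N)\ge Q(M)+Mr(M)\ln\kappa$. With $z=Mr(M)/Q(M)$, this gives
$$\frac{H(N)}{Q(N)}\le\frac{1+(\kappa-1)z}{1+z\ln\kappa}.$$
The right-hand side increases with $z$, and $z\le1+o(1)$ by (7).

Suppose $\kappa<1$, and let $z=r(M)/r(N)\in[\kappa,1]$. On $[N,M]$ we have $r(y)\le r(N)\min(1,zM/y)$, so
$$H(N)-Q(N)=\int_N^M\big(r(y)-r(M)\big)dy\le Nr(N)\Big(z-1+\frac z\kappa\ln\frac1z\Big).$$
The last factor is largest at $z=e^{\kappa-1}$, where it equals $K_{\rm cum}-1$. By (7), $Nr(N)\le(1+o(1))Q(N)$. This proves (9).

We now prove (10). The logarithm is 1-Lipschitz on $[1,\infty)$. So (2) and part 2 of Lemma 1, applied on dyadic intervals, give
$$\sum_{n\le N}\frac{\ln\rho_n}n=\int_1^N\ln\frac{Lr(x)}{r(x)}\,\frac{dx}x+o(\ln N).$$
By the definitions of $L$ and $\theta$,
$$\ln\frac{Lr(x)}{r(x)}=\int_0^{\ln\kappa}\theta(xe^{-h})\,dh+\ln\Big(1-(1-1/\kappa)\,\theta(x/\kappa)\Big).\tag{12}$$
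Dilating the argument of a bounded function by a bounded factor changes its integral against $dx/x$ on $[1,N]$ by $O(1)$. The integral of (12) is therefore
$$\int_1^N\ln g(\theta(x))\,\frac{dx}x+O(1).$$
The mean of $\theta$ for the probability measure $dx/(x\ln N)$ on $[1,N]$ is $\ln(r(1)/r(N))/\ln N=a_N+o(1)$. Jensen's inequality gives (10). Since $\ln\rho_n\ge0$, Markov's inequality gives (11). ∎

Thus, among all problems with a given rate exponent, a pure power law has the smallest upper limit of $\rho_n$ and the largest geometric mean.

## 5 Extremal distributions

### Regular histograms

Let $X$ be uniform on $[0,1]$, let (Ab) and (An) hold, and let $\mathcal M$ consist of the regular partitions into $D\ge1$ intervals. Write $\Pi_D$ for the orthogonal projection onto the corresponding histograms. The bias is $b(D)=\|s-\Pi_Ds\|_2^2$, and the variance coefficient is $\bar\sigma^2D$ with $\bar\sigma^2=\int_0^1\sigma^2$. Assumptions (P1), (P2) and (Ar) hold.

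As stated in [1], a non-constant $\alpha$-Hölder function satisfies (Ap). Indeed, $0<b(D)=O(D^{-2\alpha})$. For large $D$, two adjacent cell means differ by at least $c/D$. Then $|s-\Pi_Ds|\ge c/(4D)$ on an interval of length of order $D^{-1/\alpha}$ next to their common endpoint, which gives a polynomial lower bound.

**Theorem 3.** *In this setting, consider Algorithm 1, or Algorithm 2 with $\eta\ne1$. In each case below, (Ap) holds and the conclusion holds almost surely.*

1. *For almost every $z\in(0,1)$, the function $s=\mathbf 1_{[z,1]}$ gives $\limsup\rho_n=K_{\max}$ and $\limsup\bar\rho_N=K_{\rm cum}$.*
2. *The same equalities hold for some $s$ which is $\alpha$-Hölder for every $\alpha<1$.*
3. *If $s$ is Lipschitz and non-constant, then $\rho_n\to g(2/3)$.*
4. *If $1<\kappa\le2$, which covers VFCV for every $V$, then $\rho_n\to K_{\rm geo}$ for $s(x)=x^\alpha$ with a suitable $\alpha\in(0,1/2)$.*

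*Proof.* We begin with a criterion for equality in (9). Assume (Ap). Suppose there are integers $d_k\ge1$ and $D_k\to\infty$, and positive numbers $\delta_k\to0$, such that
$$d_k\ln D_k=o(D_k),\qquad b(d_k)\le(1+o(1))\delta_k,\qquad b(D_k)=o(\delta_k),\tag{13}$$
$$b(D)\ge\delta_k\big(1-D/D_k-o(1)\big)\quad\text{uniformly in }D\le D_k.\tag{14}$$
With $x_k=\bar\sigma^2D_k/\delta_k$, we get
$$\frac{r(tx_k)}{\delta_k}=\inf_D\Big\{\frac{b(D)}{\delta_k}+\frac D{tD_k}\Big\}\longrightarrow\varphi(t)=\min(1,1/t).$$
Here $L\varphi(t)$ equals 1 for $t<\kappa$ and $1/t$ for $t>\kappa$. By Lemma 1, $\max(t,1/t)$ is a limit point of $\rho_n$ for every $t$ strictly between 1 and $\kappa$. Hence $\limsup\rho_n=K_{\max}$.

Next, (Ap) and (13) give $\ln x_k=O(\ln D_k)$. So for $\varepsilon\in(0,1)$,
$$Q(\varepsilon x_k)\le\varepsilon x_kb(d_k)+\bar\sigma^2d_k\ln x_k\le(\varepsilon+o(1))\,\delta_kx_k.$$
It follows that $Q(tx_k)/(\delta_kx_k)\to\int_0^t\varphi$ for all $t>0$. We apply (5), dividing $H(N)$ and $Q(N)$ by $\delta_kx_k$.

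- If $\kappa>1$, take $N\sim\kappa x_k$. The limits are $\kappa$ and $1+\ln\kappa$.
- If $\kappa<1$, take $N\sim\kappa e^{1-\kappa}x_k$. The limits are 1 and $\kappa e^{1-\kappa}$.

In both cases $\limsup\bar\rho_N=K_{\rm cum}$.

*Proof of 1.* Let $e_D=\min_j|z-j/D|\le1/(2D)$. Then $b(D)=e_D(1-De_D)$. By the Borel–Cantelli lemma, for almost every $z$ there is $c>0$ such that $e_D\ge cD^{-3}$ for all $D$. This gives (Ap).

We use classical facts on continued fractions [9]. By the theorems of Khinchin and Legendre, almost every $z$ has infinitely many convergents $p/q$ with
$$\delta:=|z-p/q|<\frac1{q^2\ln q\,\ln\ln q}.$$
If $q'$ is the denominator of the next convergent, then $1/(2qq')<\delta<1/(qq')$ and $e_{q'}\le q'^{-2}$.

Take $(d_k,D_k,\delta_k)=(q,q',\delta)$ along this sequence. We have $\frac12q\ln q\ln\ln q\le q'\le q^2/c$, so $q\ln q'=o(q')$. Also $b(q)\le\delta$ and $b(q')\le2\delta q/q'$. This proves (13).

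Now let $D\le q'$. A fraction $j/D$ either equals $p/q$, or lies at distance at least $1/(qD)-\delta\ge\delta(q'/D-1)$ from $z$. Hence $e_D\ge\delta(1-D/q')$. The map $e\mapsto e(1-De)$ increases on $[0,1/(2D)]$, and $D\delta\le1/q$. So $b(D)\ge\delta(1-D/q')(1-1/q)$, which proves (14).

*Proof of 2.* Let $D_k=2^{2^k}$, $d_k=4^{-k}D_k$, $\tau_k=4^{k^2}/D_k$ and $\delta_k=\tau_k^2$. Let $\chi_k(x)$ be the sign of $\sin(\pi D_kx)$, and let $\psi_k(x)$ be $k\sin(\pi D_kx)$ truncated to $[-1,1]$. Define
$$s=\sum_{k\ge1}\tau_k\psi_k.$$
The $k$-th term is bounded by $\tau_k$ and is $\pi k4^{k^2}$-Lipschitz. Its $\alpha$-Hölder norm is thus $O(k4^{k^2}D_k^{\alpha-1})$, which is summable for every $\alpha<1$.

The function $f_k=\sum_{j<k}\tau_j\psi_j$ has Lipschitz constant $\Lambda_k=O(k4^{(k-1)^2})=o(\tau_kd_k)$. Moreover $\|s-f_k-\tau_k\chi_k\|_2=o(\tau_k)$ and $\Pi_{D_k}\chi_k=\chi_k$. Since $\|f_k-\Pi_Df_k\|_2\le\Lambda_k/D$, we obtain (13).

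The primitive of $\chi_k$ vanishes at 0 and 1 and takes its values in $[0,1/D_k]$. This has two consequences. First, $\|\Pi_D\chi_k\|_\infty\le D/D_k$. Second, $f_k$ and $\Pi_Df_k$ have total variation at most $\Lambda_k$, so integration by parts gives
$$|\langle f_k-\Pi_Df_k,\chi_k\rangle|\le2\Lambda_k/D_k=o(\tau_k).$$
Therefore, uniformly in $D\le D_k$,
$$\begin{aligned}b(D)&\ge2\tau_k\langle s-\Pi_Ds,\chi_k\rangle-\tau_k^2\|\chi_k-\Pi_D\chi_k\|_2^2\\&=\tau_k^2\big(\|\chi_k-\Pi_D\chi_k\|_2^2+o(1)\big)\ \ge\ \delta_k\big(1-(D/D_k)^2-o(1)\big).\end{aligned}$$
This proves (14). It also shows that $s$ is not constant, so (Ap) holds.

*Proof of 3 and 4.* Suppose $b(D)>0$ for all $D$ and $b(D)\sim cD^{-\beta}$. Then (Ap) holds, and $r(x)\sim c'x^{-a}$ with $a=\beta/(1+\beta)$. Lemma 1 with $\varphi(t)=t^{-a}$ gives $\rho_n\to g(a)$.

The seminorms $s\mapsto D\|s-\Pi_Ds\|_2$ are bounded by $\|s'\|_2$, by Poincaré's inequality. They converge to $\|s'\|_2/\sqrt{12}$ when $s$ is $C^1$, hence by density whenever $s'\in L^2$. So $\beta=2$ for a non-constant Lipschitz function.

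For $s(x)=x^\alpha$ and $U$ uniform on $[0,1]$, scaling gives
$$b(D)=D^{-1-2\alpha}\sum_{j=0}^{D-1}\operatorname{Var}\big((j+U)^\alpha\big).$$
The series converges for $\alpha<1/2$. Thus $a=(1+2\alpha)/(2+2\alpha)$ takes every value in $(1/2,2/3)$. Finally, $a^\star$ is the mean of the density proportional to $\kappa^y$ on $[0,1]$, so it increases with $\kappa$. For $1<\kappa\le2$ it lies in $(1/2,\,2-1/\ln2]\subset(1/2,2/3)$. ∎

### Nested histograms

We next show that concavity is essentially the only constraint on $r$. Let $\mathcal H$ be the list which starts from the trivial partition of $[0,1]$ and halves, at each step, the leftmost longest cell. With uniform design, it satisfies (P1), (P2) and (Ar).

**Theorem 4.** *Take the list $\mathcal H$, uniform design, and independent noise uniform on $\{-1,1\}$. Each statement below holds for some bounded $s$ satisfying (Ap).*

1. *Given $r_0>0$ on $(0,\infty)$ such that $xr_0(x)$ is concave and $-xr_0'(x)/r_0(x)$ stays in a compact subset of $(0,1)$, we have $r\sim r_0$ at infinity.*
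2. *Given $a\in(0,1)$, we have $\mathcal E=\{a\}$, and $\rho_n\to g(a)$ a.s. for both algorithms. Thus (6) and (10) are sharp for every $\kappa$ and every exponent in $(0,1)$.*
3. *Given $c>1$ and $p<1/c$, for all large $V$, VFCV satisfies a.s.*
$$\liminf_N\frac1{\ln N}\sum_{n\le N,\ \rho_n>1+c/(8V^2)}\frac1n\ \ge\ p.$$

*Proof.* 1. The function $R(t)=r_0(1/t)$ is concave and increasing. For some $\varepsilon\in(0,1/2)$, the ratio $R(t)/R(1)$ lies between $t^\varepsilon$ and $t^{1-\varepsilon}$. For $y>0$, define $b(y)=\sup_{t>0}\{R(t)-yt\}$. This function is finite, convex and non-increasing, and for $y\ge1$,
$$c\,y^{-(1-\varepsilon)/\varepsilon}\le b(y)\le C\,y^{-\varepsilon/(1-\varepsilon)}.$$
By concavity, $R(t)=\min_{y>0}\{b(y)+yt\}$. Rounding $y$ up to an integer costs at most $t$, which is $o(R(t))$ as $t\to0$. It remains to find a bounded $s$ whose bias in dimension $D$ is $b(D)$.

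Let $h_D$ be the normalized Haar function added between dimensions $D$ and $D+1$, and let
$$s=\sum_{D\ge1}\big(b(D)-b(D+1)\big)^{1/2}h_D.$$
Its bias is $b(D)$. By convexity, $b(D)-b(D+1)\le2b(D/2)/D$. For $2^j\le D<2^{j+1}$, the $h_D$ have disjoint supports and $\|h_D\|_\infty\le\sqrt D$. Hence $\|s\|_\infty\le\sum_{j\ge0}(2b(2^{j-1}))^{1/2}<\infty$.

2\. Take $r_0(x)=x^{-a}$ and apply Lemma 1.

3\. Fix a small $\varepsilon>0$. Let $\vartheta$ be continuous and periodic, moving linearly back and forth between $\frac12-\varepsilon$ and $\frac12+\varepsilon$, with slopes $-(\frac14-\varepsilon^2)$ and $\frac{c-1}4+2\varepsilon^2$. Define $r_0(e^u)=\exp(-\int_0^u\vartheta)$. Concavity of $xr_0(x)$ amounts to $\vartheta'+\vartheta(1-\vartheta)\ge0$, which holds. So part 1 applies.

Applying Lemma 1 along subsequences where $\ln n$ converges modulo the period, we get $\rho_n-Lr_0(n)/r_0(n)\to0$. Let $T=\ln\kappa=V^{-1}+O(V^{-2})$. If $\vartheta$ increases on $[u,u+T]$, then (12), written for $r_0$, gives
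$$\ln\frac{Lr_0}{r_0}(e^{u+T})=\frac{T^2}2\Big(\vartheta'(u)+\vartheta(u)(1-\vartheta(u))\Big)+O(T^3)\ge\frac{c+4\varepsilon^2}{8V^2}-O(V^{-3}).$$
For large $V$, this exceeds $\ln(1+c/(8V^2))$ by a margin independent of $u$. Such $u$ fill a proportion $(1-4\varepsilon^2)/(c+4\varepsilon^2)-O(T)$ of each period. This is larger than $p$ if $\varepsilon$ is small and then $V$ is large. ∎

**Remarks.**

1. The improvements in Theorem 2 need a fixed list. Let $1<t<\kappa$ and $s=\mathbf 1_{[1/2,1]}$, with the design and noise of Theorem 4. The regular partitions with an odd number of cells have risk at least $n^{-1/2}$. At sample size $n$, add two regular partitions with a shifted central endpoint. The first has $D=2\lceil n^{1/3}\rceil$ cells and shift $1/n$. The second has $2\lceil n^{1/4}\rceil$ cells and shift $tD/n$. Then (Ap) holds with $\beta_1=3$ and $\beta_2=1$, and the proof of (4) is unchanged. The second model is eventually selected while the first is the oracle, so $\rho_n\to t$.

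2. For $s(x)=x$, a comment after Theorem 1 of [2] gives the limit $1+\frac{2^{2/3}}3(1-\kappa^{-1/3})^2$ for VFCV. That value is a valid lower bound, but Theorem 3 shows that the limit is the larger number $g(2/3)=(\kappa^{2/3}+2\kappa^{-1/3})/3$.

## 6 Consequences for V-fold cross-validation

By Theorem 3, all the constants in the following table are attained with regular histograms. The last row is the overpenalization used in the simulations of [1].

| | Worst sample sizes, $K_{\max}$ | Cumulated loss, $K_{\rm cum}$ | Geometric mean, $K_{\rm geo}$ | Lipschitz $s$, $g(2/3)$ |
|---|---|---|---|---|
| $V=2$ | 2 | 1.1812 | 1.0615 | 1.0583 |
| $V=5$ | 1.25 | 1.0220 | 1.0062 | 1.0057 |
| $V=10$ | 1.1111 | 1.0052 | 1.0014 | 1.0012 |
| Excess as $V\to\infty$ | $1/V$ | $1/(2V^2)$ | $1/(8V^2)$ | $1/(9V^2)$ |
| $\eta=5/4$ | 1.5 | 1.0673 | 1.0207 | 1.0192 |

To guarantee an asymptotic excess of at most 1%, VFCV needs 101 folds if the guarantee must hold at every sample size. It needs 8 folds for the cumulated loss, and 5 for the geometric mean.

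By (11), the excess is larger than $c/(8V^2)$ for a logarithmic proportion of sample sizes at most $1/c+o(1)$, as $V\to\infty$. Part 3 of Theorem 4 shows that $1/c$ is the exact value for every $c>1$.

These statements measure the first-order effect of the bias of the criterion. They do not measure its variability, which is the reason why overpenalization can help with small samples [2].

### Density estimation

Theorems 1 and 2 only use (1), so they also apply in the framework of [4]. There, $s$ is a bounded density, $\gamma(t,x)=\|t\|_2^2-2t(x)$, and $\hat s_m$ is the projection estimator on a linear space $S_m$. Let $b_m=\|s-s_m\|_2^2$ and $v_m=n\mathbb E\|\hat s_m-s_m\|_2^2$, which does not depend on $n$.

We make the assumptions (A3), (H1) and (H2) of [4]:

- $\mathcal M_n$ has polynomial size;
- $\|t\|_\infty\le\sqrt n\,\|t\|_2$ for all $t\in S_m$ and $m\in\mathcal M_n$;
- the $s_m$ are uniformly bounded.

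As in [4], the blocks have equal size. When $V$ does not divide $n$, we use the procedure and the oracle at sample size $V\lfloor n/V\rfloor$.

**Corollary 1.** *Consider VFCV, with $\kappa=V/(V-1)$, or $\eta$ times the unbiased $V$-fold penalty, with $\kappa=2\eta-1>0$ and $\eta\neq1$. Assume in addition that the $\mathcal M_n$ are subsets of a fixed list, that they eventually contain minimizers for $r(n)$ and $r(n/\kappa)$, and that $\mathcal E\subset(0,1)$. Then the conclusions of Theorems 1 and 2 hold. In particular, $\limsup\rho_n>1$ almost surely.*

*Proof.* By [4, Lemma 1], VFCV is the penalized procedure with $2\eta-1=V/(V-1)$. Proposition 4 of [4] and a union bound give the following for $\varepsilon\in(0,1]$. With probability $1-O(n^{-2})$, for all $m\in\mathcal M_n$, the unbiased penalty is within
$$\varepsilon v_m/n+O\big((\ln n)^2/(\varepsilon^3n)\big)$$
of both $2v_m/n$ and $2\|\hat s_m-s_m\|_2^2$. Take $\varepsilon=1/\ln n$. Since $nr(n)$ grows at least polynomially, this error is $o(R_m)$.

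The loss is $b_m+\|\hat s_m-s_m\|_2^2$, and
$$P_n\gamma(\hat s_m)-P_n\gamma(s)=b_m-\|\hat s_m-s_m\|_2^2-2(P_n-P)(s_m-s).$$
The function $s_m-s$ is uniformly bounded and has variance at most $\|s\|_\infty b_m$. By Bernstein's inequality, the last term is $o(R_m)$ uniformly, with probability $1-O(n^{-2})$. This proves (4), hence (1). ∎
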